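\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\Bad}{\mathbb B_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\supp}{supp}

\title{Controlling a Vlasov--Poisson plasma without box constraints:\\ a threshold for the regularity of optimal magnetic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

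\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a two-species Vlasov--Poisson plasma by an external magnetic field whose $H^1$-norm is penalized with a weight $\alpha$. The known theory for this problem prescribes pointwise bounds on all first derivatives of the field. We remove these bounds, in $d_x\le3$ space dimensions, on time intervals $[0,T]$ during which the plasma stays in a fixed bounded region. Optimal controls exist for every $\alpha>0$. If the cost densities have size $M$ in $L^p$, $d_x+1<p<\infty$, and $MT^{3-d_x/p}/\alpha$ is small, then every global minimizer is of class $W^{2,p}$ and solves a second-order elliptic optimality system. For $d_x=1$ and equal particle masses, this condition is sharp up to a constant factor. We show this by an example in which no optimal field is Lipschitz continuous. It has smooth initial data, varying on the spatial scale $T$, and an unbounded cost density that lies in every $L^p$, $p<\infty$.
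\end{abstract}

\noindent\textbf{Key words.} Vlasov--Poisson system, ensemble optimal control, magnetic confinement, regularity of minimizers, mixing.

\noindent\textbf{AMS subject classifications.} 49J20, 49K20, 49N60, 35Q83.

\section{Introduction}

A fusion plasma has to be kept away from the reactor wall, and external magnetic fields are the main tool for doing so. Choosing such a field is an optimal control problem. We ask whether its solutions are regular by themselves, or whether regularity has to be enforced by constraints.

The densities $f^\pm(t,x,v)\ge0$ of ions and electrons are defined for $x\in\R^{d_x}$ and $v\in\R^{d_v}$, where
\[
d=(d_x,d_v)\in\{(1,2),(2,2),(2,3),(3,3)\}.
\]
They solve the Vlasov--Poisson system
\begin{equation}\label{VP}
\begin{gathered}
\partial_tf^\pm+\mu_x^\pm v\cdot\partial_xf^\pm+\mu_v^\pm(E_f+\mu_x^\pm v\otimes B)\cdot\partial_vf^\pm=0,\qquad f^\pm|_{t=0}=\mathring f^\pm,\\
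E_f=\mathcal K*\rho_f,\qquad \rho_f=\int(f^+-f^-)\dd v .
\end{gathered}
\end{equation}
Here $\mu_x^\pm>0$ and $\mu_v^\pm\in\R$ are constants. The kernel $\mathcal K$ is $\mathbf 1_{\{x>0\}}$, $x/(2\pi|x|^2)$ or $x/(4\pi|x|^3)$ for $d_x=1,2,3$. If $d_v=3$, then $B(t,x)\in\R^3$ and $v\otimes B=v\times B$. If $d_v=2$, then $B$ is scalar and $v\otimes B=(v_2B,-v_1B)$. Vectors of different lengths are matched by appending zeros.

Global classical solutions for $B=0$ in three dimensions go back to Pfaffelmoser \cite{Pf} and Lions \& Perthame \cite{LP}; see the survey \cite{Rein}. For nonuniform magnetic fields we refer to Knopf \cite{Kn}, Ben Porat, Gagnebin, Iacobelli \& Junn\'e \cite{BGIJ} and Wu \cite{Wu}. Optimal magnetic control was studied by Knopf \cite{Kn} for fields with two spatial derivatives, and by Knopf \& Weber \cite{KW} for fields generated by fixed coils. The recent numerical work of Albi, Dimarco, Ferrarese \& Pareschi \cite{ADFP} uses finitely many smooth spatial profiles. In these control problems, spatial Lipschitz continuity is built into the admissible set.

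Our starting point is the work of Bartsch, Knopf, Scheurer \& Weber \cite{BKSW}. For $d\ne(3,3)$ and cost densities $\theta,\varphi$ of class $C^1$, they minimize
\begin{equation}\label{J}
J(f,B)=F(f)+\frac\alpha2\|B\|_\V^2,\qquad
F(f)=\sum_\pm\Big(\int_0^T\!\!\int_\Omega\theta^\pm f^\pm\dd z\dd t+\int_\Omega\varphi^\pm f^\pm(T)\dd z\Big).
\end{equation}
Here $z=(x,v)$, the region $\Omega$ contains the plasma, and $\|\cdot\|_\V$ is an $H^1$-norm in $(t,x)$. They impose box constraints on all first derivatives of $B$, and prove the existence of a minimizer and a variational inequality. An elliptic optimality system is stated under the hypothesis that the constraints are inactive. Their numerical method solves this system, in the expectation that sufficiently large boxes are never reached.

We study the same functional without box constraints. Under Assumption~\ref{ass}, which covers the setting of \cite{BKSW}, we prove the following.
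\begin{itemize}
\item For every $\alpha>0$, the unconstrained problem has a solution. The existence result and the variational inequality of \cite{BKSW} extend to $d=(3,3)$ and to cost densities in $L^p$, $d_x+1<p<\infty$ (Theorems~\ref{thm:ex} and~\ref{thm:grad}). These steps use standard arguments.
\item Let $M$ be the size of the cost densities in $L^p$. If $MT^{3-d_x/p}\le c_0\alpha$, then every unconstrained global minimizer lies in $W^{2,p}$ and solves the elliptic system, and large boxes do not change the global minimizers. This is our main result (Theorem~\ref{thm:main}). For fixed data it applies to all short horizons, and to all large weights.
\item For $d=(1,2)$ and equal masses, the conclusion is false if $c_0$ is replaced by a large constant, for every $T\le1$ (Theorem~\ref{thm:sharp}). In the example, no optimal control is Lipschitz continuous, and every choice of boxes raises the optimal value.
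\end{itemize}
The cost density in the example is unbounded. We do not decide whether singular minimizers can occur for $C^1$ cost densities and small $\alpha$.

The difficulty is that the usual bootstrap has no starting point. The adjoint formula for the gradient of $J$ contains $\partial_vf$, and an $H^1$-bound on $B$ does not control this derivative. We therefore compare a rough field directly with a regular one. The regular field minimizes an auxiliary functional, in the manner of Ekeland's variational principle \cite{Ek}, and its gradient is estimated by a dyadic argument of Campanato type.

The closest regularity results known to us are due to Bonnet \& Rossi \cite{BR1,BR2}. They consider continuity equations with an additive control and a cost that contains no derivatives of the control. They obtain Lipschitz optimal controls when the convexity of the control cost dominates the $C^2$-norms of the data, and they show by an example that this can fail otherwise. Our proof needs no derivatives of the cost densities and no coercivity of the second variation. In our example, the use of mixing flows on a sequence of scales follows Alberti, Crippa \& Mazzucato \cite{ACM}, and each flow is a variant of Chirikov's standard map \cite{Ch} with a large parameter. The additional step is to design a cost for which the particles mixed on one scale force the presence of the field on the next.

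Section~\ref{sec:pre} collects notation and known facts. Section~\ref{sec:ana} treats the state equation, the existence of optimal controls, the optimality conditions and the main result. The example is constructed in Section~\ref{sec:sharp}.

\section{Notation and preliminaries}\label{sec:pre}

Fix radii $0<R_x'<R_x$ and $0<R_v'<R_v$. Let $\Omega_x',\Omega_x,\Omega_v',\Omega_v$ be the corresponding open balls about the origin, and put
\[
\Omega=\Omega_x\times\Omega_v,\quad\Omega'=\Omega_x'\times\Omega_v',\quad Q=(0,T)\times\Omega_x,\quad Q'=(0,T)\times\Omega_x'.
\]
For fixed $\kappa_t,\kappa_x>0$, the space $\V$ of magnetic fields of class $H^1(Q)$ carries the scalar product
\[
(B,H)_\V=\int_Q B\cdot H+\kappa_t\,\partial_tB\cdot\partial_tH+\kappa_x\,D_xB:D_xH .
\]
As in \cite{BKSW}, no divergence condition is imposed on $B$. The norm of a pair $f=(f^-,f^+)$ is the sum of the two norms.

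We also fix $T_0,N_0>0$ and $p\in(d_x+1,\infty)$, and set $q=p/(p-1)\in(1,2)$. A constant is called \emph{structural} if it depends only on $d$, $p$, $\mu_x^\pm$, $\mu_v^\pm$, $\kappa_t$, $\kappa_x$, $T_0$, $N_0$ and the radii. Up to the end of Section~\ref{sec:ana}, the letter $C$ denotes structural constants. In particular, $C$ is independent of $T$ and $\alpha$.

We use the following known facts.
\begin{enumerate}
\item[(F1)] If $h$ is supported in $\overline\Omega$, then $\|E_h\|_{L^r(\Omega_x)}\le C\|h\|_{L^r}$ for $1\le r\le\infty$, by Young's inequality. If also $|h^\pm|\le N_0$, then $\|D_xE_h\|_\infty\le C(1+\ln_+\|\partial_xh\|_\infty)$; see \cite[Lemma P1]{Rein} and \cite[Lemma 2.1]{BKSW}.
\item[(F2)] For $0\le\mathring f^\pm\in C^1_c$ and $B\in C^1_b$, system \eqref{VP} has a unique local classical solution. It can be continued while its velocity support is bounded; see \cite{Rein,Kn,BKSW}.
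\item[(F3)] Let $\mathbf b\in L^1(0,T;W^{1,1}_{\rm loc})$ be divergence free. Let $h$ be a bounded, compactly supported solution of $\partial_th+\operatorname{div}(\mathbf bh)=S\in L^1$ with zero initial value. Then $\partial_t|h|^q+\operatorname{div}(\mathbf b|h|^q)=q|h|^{q-2}hS$, again with zero initial value. This is the renormalization property of DiPerna \& Lions \cite[Section II]{DL}.
\end{enumerate}

\section{Analysis of the optimal control problem}\label{sec:ana}

Apart from Lemma~\ref{lem:T}, this section is written under the following hypotheses.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(A1)] $0<T\le T_0$, $0\le\mathring f^\pm\in C_c^1$, and $\|\mathring f\|_\infty+T\|\partial_x\mathring f\|_\infty+\|\partial_v\mathring f\|_\infty\le N_0$.
\item[(A2)] For every $B\in C^1_b([0,T]\times\R^{d_x})$, the classical solution of \eqref{VP} exists on $[0,T]$ and stays supported in $\overline{\Omega'}$.
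\item[(A3)] $M:=\|\theta\|_{L^1(0,T;L^p(\Omega))}+\|\varphi\|_{L^p(\Omega)}<\infty$.
\end{enumerate}
\end{assumption}

\subsection{Well-posedness for magnetic fields of class $W^{1,\infty}$}

The horizon constructed in the proof of \cite[Proposition 3.1]{BKSW} satisfies (A2) for suitable $R_x',R_v'$. The case $d=(3,3)$ was excluded there for lack of a horizon independent of $B$. A local argument provides one.

\begin{lemma}[A horizon independent of the field]\label{lem:T}
Let $0\le\mathring f^\pm\in C^1_c(\Omega')$. In each of the four dimensions, (A2) holds for all sufficiently small $T$.
\end{lemma}

\begin{proof}
While the support lies in $\overline{\Omega'}$, (F1) bounds $E_f$ on $\Omega_x$ by $C\|\mathring f\|_\infty$. Since $v\cdot(v\otimes B)=0$, the characteristics $(X,V)$ in the support satisfy $|\dot X|\le C$ and $\frac{\mathrm d}{\mathrm dt}|V|\le C\|\mathring f\|_\infty$. They start at a positive distance from $\partial\Omega'$. The time they need to reach it is therefore bounded below independently of $B$, and (F2) completes the proof.
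\end{proof}

\begin{proposition}[Lipschitz solutions]\label{prop:lip}
For every $B\in W^{1,\infty}(Q)$, system \eqref{VP} has a Lipschitz solution $f_B$ supported in $\overline{\Omega'}$, with $0\le f_B^\pm\le N_0$. If $T^2\|D_xB\|_{L^\infty(Q')}\le\beta$, then
\begin{equation}\label{gradf}
T\|\partial_xf_B\|_\infty+\|\partial_vf_B\|_\infty\le C(\beta),
\end{equation}
where $C(\beta)$ depends only on $\beta$ and the structural parameters.
\end{proposition}

\begin{proof}
Let first $B\in C^1_b$. Along a characteristic, the derivatives $\partial_xf^\pm$ and $\partial_vf^\pm$ solve the adjoint variational equations. The undifferentiated field $B$ enters these equations only through a skew-symmetric matrix acting on $\partial_vf^\pm$. Hence
\[
\tfrac{\mathrm d}{\mathrm dt}|\partial_xf^\pm|\le C(|D_xE_f|+|D_xB|)\,|\partial_vf^\pm|,\qquad
\tfrac{\mathrm d}{\mathrm dt}|\partial_vf^\pm|\le C|\partial_xf^\pm|.
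\]
Put $A(t)=e+\max_\pm\sup_z(T|\partial_xf^\pm|+|\partial_vf^\pm|)(t,z)$. By (F1) and $T\le T_0$, we have $T\|D_xE_f\|_\infty\le CT^{-1}\ln A$. Thus
\[
A(t)\le A(0)+\frac{C(1+\beta)}T\int_0^tA\ln A\dd s,
\]
and the logarithmic Gronwall inequality gives \eqref{gradf}.

If $B$ is only Lipschitz, compose it with the nearest-point projection onto $\overline{Q'}$ and mollify. This preserves the bound $\beta$. The corresponding solutions are uniformly Lipschitz, by \eqref{gradf} and the equation. A subsequence converges uniformly to the required solution.
\end{proof}

Uniqueness of $f_B$ is contained in Lemma~\ref{lem:ws} below.

\subsection{Weak solutions for magnetic fields of class $H^1$}

We do not need uniqueness of the state for a general $B\in\V$, because we work with pairs.

\begin{definition}
A pair $(f,B)$ is \emph{feasible} if $B\in\V$, the functions $f^\pm$ are weakly continuous in time with values in $L^2$, are supported in $\overline\Omega$ and satisfy $0\le f^\pm\le N_0$, and \eqref{VP} holds in the sense of distributions.
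\end{definition}

\begin{lemma}[Weak closedness]\label{lem:closed}
Let $(f_n,B_n)$ be feasible and $B_n\rightharpoonup B$ in $\V$. Along a subsequence, $f_n(t)\overset*\rightharpoonup f(t)$ in $L^\infty$ for every $t$, the pair $(f,B)$ is feasible, and $F(f_n)\to F(f)$.
\end{lemma}

\begin{proof}
The equation bounds $\partial_tf_n$ in $L^2(0,T;H^{-1})$, so the Arzel\`a--Ascoli theorem yields the subsequence. Since $\mathcal K$ is locally integrable, $E_{f_n}\to E_f$ pointwise and boundedly on $Q$. By Rellich's theorem, $B_n\to B$ in $L^2(Q)$. We can thus pass to the limit in \eqref{VP} and, by dominated convergence, in $F$.
\end{proof}

Particles travel a distance $O(T)$, and their density is bounded. A change of the field in a small region therefore has a limited effect, however large that change is. The following quantity records this fact.

Let $\square_j$ be the cubes of the grid $T\mathbb Z^{d_x}$ that meet $\Omega_x$. Put $\bar v=R_v\max_\pm\mu_x^\pm$ and $U_j=\{x\in\Omega_x:\operatorname{dist}(x,\square_j)<\bar vT\}$, and define
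\[
\N(H)=\Big(\sum_j\min\big\{T^{d_x/q},\,\|H\|_{L^1(0,T;L^q(U_j))}\big\}^q\Big)^{1/q}.
\]
The functional $\N$ is even and subadditive, and it vanishes only at $0$. Each point lies in at most $C$ of the sets $U_j$. The inequalities of Minkowski and H\"older give
\begin{equation}\label{N1}
\N(H)\le C\|H\|_{L^1(0,T;L^q(\Omega_x))}\le CT^{1/p}\|H\|_{L^q(Q)}.
\end{equation}
Counting cubes, we also obtain $\N\le C$ and
\begin{equation}\label{N2}
\N(H)\le C(T+\ell)^{d_x/q}\quad\text{if $H(t,x)=0$ for $|x-x_0|\ge\ell$.}
\end{equation}

\begin{lemma}[Weak--strong stability]\label{lem:ws}
Let $(f,B)$ be feasible, and let $B_0\in W^{1,\infty}(Q)$ satisfy $T^2\|D_xB_0\|_{L^\infty(Q')}\le\beta$. Then
\[
\sup_{0\le t\le T}\|f(t)-f_{B_0}(t)\|_{L^q}\le C(\beta)\,\N(B-B_0).
\]
In particular, there is a structural constant $C_1>0$ such that, for $\beta=1$,
\begin{equation}\label{Flip}
|F(f)-F(f_{B_0})|\le C_1M\,\N(B-B_0).
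\end{equation}
\end{lemma}

\begin{proof}
Put $h=f-f_{B_0}$ and $H=B-B_0$, and extend $B$ to a field in $L^2(0,T;H^1(\R^{d_x}))$. Then
\[
\partial_th^\pm+\operatorname{div}_z(\mathbf b^\pm h^\pm)=S^\pm:=-\mu_v^\pm(E_h+\mu_x^\pm v\otimes H)\cdot\partial_vf^\pm_{B_0},
\]
where $\mathbf b^\pm$ is the characteristic vector field of $(f,B)$. It is divergence free. It belongs to $L^1(0,T;W^{1,1}_{\rm loc})$, because the boundedness of $\rho_f$ implies $E_f\in L^\infty(0,T;H^1_{\rm loc})$.

Apply (F3) and integrate over the shrinking region $\operatorname{dist}(x,\square_j)<\bar v(T-t)$. Its boundary moves inward at least as fast as any particle in the support, so nothing flows into it. Using \eqref{gradf} to bound $S$, we obtain
\[
\|h(t)\|_{L^q(\square_j\times\Omega_v)}\le C(\beta)\int_0^t\big(\|H\|_{L^q(U_j)}+\|E_h\|_{L^q(U_j)}\big)\dd s.
\]
This holds for almost every $t$, and then for every $t$ by weak continuity. The left-hand side is also at most $CT^{d_x/q}$. We use $\min\{a,b+c\}\le\min\{a,b\}+c$, take the $\ell^q$-norm in $j$ and apply (F1). This gives
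\[
\|h(t)\|_{L^q}\le C(\beta)\N(H)+C(\beta)\int_0^t\|h(s)\|_{L^q}\dd s.
\]
Gronwall's lemma proves the first claim, and H\"older's inequality gives \eqref{Flip}.
\end{proof}

\subsection{Formulation of the problem and existence of optimal controls}

The unconstrained problem is
\begin{equation}\label{P}
\min\{J(f,B):(f,B)\text{ is feasible}\}.
\end{equation}
For Lipschitz fields we write $\widetilde J(B)=J(f_B,B)$. Given bounded measurable functions $a_{ij}\le0\le b_{ij}$, and with $\partial_0=\partial_t$, the problem of \cite{BKSW} is
\begin{equation}\label{Pbox}
\min_{B\in\Bad}\widetilde J(B),\qquad \Bad=\{B\in\V: a_{ij}\le\partial_iB_j\le b_{ij}\text{ a.e. for all }i,j\}\subset W^{1,\infty}(Q).
\end{equation}

\begin{theorem}[Existence]\label{thm:ex}
For every $\alpha>0$, both \eqref{P} and \eqref{Pbox} have a global minimizer.
\end{theorem}

\begin{proof}
The field $B=0$ is allowed in both problems, and $|F|\le CM$ on feasible pairs. Minimizing sequences are therefore bounded in $\V$. The set $\Bad$ is convex and closed. The claim follows from Lemma~\ref{lem:closed} and the weak lower semicontinuity of the norm. For \eqref{Pbox}, Lemma~\ref{lem:ws} identifies the limiting state as $f_B$.
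\end{proof}

\subsection{First-order necessary optimality conditions}

Let $B\in W^{1,\infty}(Q)$, extended to a bounded Lipschitz field. Let $L^\pm$ be the transport operators in \eqref{VP} formed with $E_{f_B}$ and $B$. Following \cite{Kn,BKSW}, we introduce the adjoint system
\begin{equation}\label{adj}
\begin{gathered}
L^\pm\lambda^\pm=\mathbf 1_\Omega(\theta^\pm\pm\Phi_\lambda),\qquad\lambda^\pm(T)=-\mathbf 1_\Omega\varphi^\pm,\\
\Phi_\lambda(t,x)=\sum_\pm\mu_v^\pm\int_\Omega\mathcal K(x'-x)\cdot(\lambda^\pm\partial_vf_B^\pm)(t,x',v)\dd x'\dd v.
\end{gathered}
\end{equation}
The characteristic flows preserve measure, and $\lambda\mapsto\mathbf 1_\Omega\Phi_\lambda$ is bounded on $L^p$, uniformly in $t$. Integration along characteristics thus turns \eqref{adj} into a linear Volterra equation, which has a unique solution $\lambda\in L^\infty(0,T;L^p)$. We define $\mathcal G(B)\in L^p(Q)$ by
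\[
\mathcal G(B)\cdot\xi=\sum_\pm\mu_x^\pm\mu_v^\pm\int_{\Omega_v}\lambda^\pm\,(v\otimes\xi)\cdot\partial_vf_B^\pm\dd v\qquad\text{for every constant field }\xi.
\]

\begin{theorem}\label{thm:grad}
For all $\alpha>0$ and $B,H\in W^{1,\infty}(Q)$,
\begin{equation}\label{grad}
\frac{\mathrm d}{\mathrm d\varepsilon}\widetilde J(B+\varepsilon H)\Big|_{\varepsilon=0}=\alpha(B,H)_\V+(\mathcal G(B),H)_{L^2(Q)}.
\end{equation}
Consequently, every local minimizer $B^*$ of \eqref{Pbox} satisfies
\[
\alpha(B^*,B-B^*)_\V+(\mathcal G(B^*),B-B^*)_{L^2(Q)}\ge0\qquad\text{for all }B\in\Bad.
\]
\end{theorem}

\begin{proof}
For $0<|\varepsilon|\le1$ put $f_\varepsilon=f_{B+\varepsilon H}$ and $h_\varepsilon=(f_\varepsilon-f_B)/\varepsilon$. Then
\[
L^\pm h_\varepsilon^\pm=-\mu_v^\pm(E_{h_\varepsilon}+\mu_x^\pm v\otimes H)\cdot\partial_vf_\varepsilon^\pm,\qquad h_\varepsilon(0)=0.
\]
By \eqref{gradf}, (F1) and Gronwall's lemma, the functions $\partial_vf_\varepsilon$, $h_\varepsilon$ and $E_{h_\varepsilon}$ are bounded uniformly in $\varepsilon$. Integrating $\lambda^\pm h_\varepsilon^\pm$ along characteristics gives
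\[
F(h_\varepsilon)=\sum_\pm\mu_v^\pm\int_0^T\!\!\int_\Omega\lambda^\pm\Big[E_{h_\varepsilon}\cdot\partial_v(f_\varepsilon^\pm-f_B^\pm)+\mu_x^\pm(v\otimes H)\cdot\partial_vf_\varepsilon^\pm\Big]\dd z\dd t.
\]
For each $w\in L^1((0,T)\times\Omega)$ we have $\int w\,\partial_v(f_\varepsilon^\pm-f_B^\pm)\dd v\to0$ in $L^1(Q)$. For smooth $w$ this follows by integration by parts, and the general case follows by density. Taking $w=\lambda^\pm$ and $w=v_i\lambda^\pm$ proves \eqref{grad}. The inequality follows because $\Bad$ is convex.
\end{proof}

\subsection{Regularity of unconstrained optimal controls}

\begin{theorem}[Main result]\label{thm:main}
There are structural constants $c_0,C_0>0$ with the following property. Suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{cond}
M\,T^{3-d_x/p}\le c_0\,\alpha.
\end{equation}
Let $(f^*,B^*)$ be any global minimizer of \eqref{P}.
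\begin{enumerate}
\item[(a)] We have $B^*\in W^{2,p}(Q)$, $\|B^*\|_{C^1(\overline Q)}\le C_0M/\alpha$ and $f^*=f_{B^*}$.
\item[(b)] The field $B^*$ solves
\begin{equation}\label{ell}
\alpha\big(B^*-\kappa_t\partial_t^2B^*-\kappa_x\Delta_xB^*\big)=-\mathcal G(B^*)\quad\text{a.e. in }Q,
\end{equation}
with homogeneous Neumann conditions on $\partial Q$.
\item[(c)] If $-a_{ij}\ge C_0M/\alpha$ and $b_{ij}\ge C_0M/\alpha$ for all $i,j$, then \eqref{P} and \eqref{Pbox} have the same globally optimal fields.
\end{enumerate}
\end{theorem}

The proof rests on an elliptic lemma in which the plasma no longer appears.

\begin{lemma}\label{lem:ell}
Let $\gamma>0$ and $\Theta=\gamma T^{3-d_x/p}$. Suppose that $B_0\in\V$ satisfies
\begin{equation}\label{almost}
|(B_0,\Xi)_\V|\le\tfrac12\|\Xi\|_\V^2+\gamma\N(\Xi)\qquad\text{for all }\Xi\in\V.
\end{equation}
Then $B_0\in W^{2,p}(Q)$, $\|B_0\|_{C^1(\overline Q)}\le C\gamma$, and
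\begin{equation}\label{key}
T^2\|D_xB_0\|_{L^\infty(Q')}\le C\big(\Theta+\Theta^{1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Each component satisfies \eqref{almost}, so we may assume that $B_0$ is scalar.

\emph{Step 1: second derivatives.} Replace $\Xi$ by $\varepsilon\Xi$, use \eqref{N1} and let $\varepsilon\to0$. We find $|(B_0,\Xi)_\V|\le C\gamma T^{1/p}\|\Xi\|_{L^q(Q)}$. Hence $B_0$ is the weak Neumann solution of
\[
B_0-\kappa_t\partial_t^2B_0-\kappa_x\Delta_xB_0=\sigma,\qquad\|\sigma\|_{L^p(Q)}\le C\gamma T^{1/p}.
\]
Testing with truncations of $|B_0|^{p-2}B_0$ shows $\|B_0\|_{L^p(Q)}\le\|\sigma\|_{L^p(Q)}$.

Repeated even reflection in $t$ extends $B_0$ to a Neumann solution on the smooth cylinder $\R\times\Omega_x$. The part $(-1,T_0+1)\times\Omega_x$ meets at most $C/T$ copies of $Q$. On this part, the $L^p$-norms of $\sigma$ and $B_0$ are therefore at most $C\gamma$. Local $W^{2,p}$-regularity for the Neumann problem \cite{ADN} yields
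\[
\|B_0\|_{W^{2,p}((0,T_0)\times\Omega_x)}\le C\gamma.
\]
Since $p>d_x+1$, the $C^1$-bound follows. As $(0,T_0)\times\Omega_x$ contains at least $T_0/(2T)$ copies of $Q$, we also get
\begin{equation}\label{D2}
\|D^2_{t,x}B_0\|_{L^p(Q)}\le C\gamma T^{1/p}.
\end{equation}

\emph{Step 2: scales larger than $T$.} Let $u(x)=T^{-1}\int_0^TB_0(t,x)\dd t$. The choice $\Xi=B_0$ in \eqref{almost} gives $\|B_0\|_\V^2\le C\gamma$, and thus
\begin{equation}\label{uH1}
\|u\|_{H^1(\Omega_x)}\le C(\gamma/T)^{1/2}.
\end{equation}
Fix $x_0\in\Omega_x'$ and put $\ell_j=2^{-j-1}(R_x-R_x')$. Let $j_*\ge0$ be the first index with $\ell_{j_*}\le T$. Then $T\le C\ell_{j_*}$.

Let $\ell=\ell_j$ with $1\le j\le j_*$, and let $\xi=\xi(x)$ be smooth and supported in $|x-x_0|\le2\ell$. Insert $\Xi=a\xi$ into \eqref{almost}. The bound \eqref{N2} does not depend on $a>0$. Optimizing in $a$, we obtain
\begin{equation}\label{loc}
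\Big|\int u\xi+\kappa_x\nabla u\cdot\nabla\xi\dd x\Big|\le C(\gamma/T)^{1/2}\ell^{d_x/(2q)}\|\xi\|_{H^1}.
\end{equation}

Let $\eta_\ell$ be a radial mollifier of radius $\ell$. The function $\eta_1-\eta_2$ is radial and has integral zero. It therefore equals $\Delta w$ for a smooth $w$ supported in $|x|\le2$. Put
\[
w_\ell(x)=\ell^{2-d_x}w\big((x-x_0)/\ell\big),\qquad \xi=\partial_iw_\ell,\qquad A_\ell=(\eta_\ell*\partial_iu)(x_0).
\]
Integration by parts gives
\[
A_\ell-A_{2\ell}=\int\nabla u\cdot\nabla\xi\dd x,\qquad
\Big|\int u\xi\dd x\Big|=\Big|\int w_\ell\,\partial_iu\dd x\Big|\le C\ell^{2-d_x/2}\|\nabla u\|_{L^2}.
\]
Moreover, $\|\xi\|_{H^1}\le C\ell^{-d_x/2}$. Since $d_x\le3$, estimates \eqref{uH1} and \eqref{loc} imply
\[
|A_\ell-A_{2\ell}|\le C(\gamma/T)^{1/2}\ell^{-d_x/(2p)},\qquad|A_{\ell_0}|\le C(\gamma/T)^{1/2}.
\]
Summing the geometric series, we arrive at
\begin{equation}\label{avg}
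|A_{\ell_{j_*}}|\le C(\gamma/T)^{1/2}T^{-d_x/(2p)}=C\,\Theta^{1/2}T^{-2}.
\end{equation}

\emph{Step 3: scales smaller than $T$.} The number $A_{\ell_{j_*}}$ is a weighted mean of $\partial_iB_0$ over the cylinder $(0,T)\times\{|x-x_0|<\ell_{j_*}\}$, whose height and radius are comparable. By Morrey's inequality and \eqref{D2}, the oscillation of $\partial_iB_0$ on this cylinder is at most
\[
CT^{1-(d_x+1)/p}\,\gamma T^{1/p}=C\,\Theta T^{-2}.
\]
Together with \eqref{avg}, this proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $M=0$, then $B^*=0$ and all claims are immediate. Otherwise, set $\gamma=2C_1M/\alpha$ and let $B_0$ minimize
\[
\V\ni B\longmapsto\tfrac12\|B\|_\V^2+\gamma\N(B^*-B).
\]
A minimizer exists, since $\N$ is continuous on $L^2(Q)$ by subadditivity and \eqref{N1}. Comparison with $B_0\pm\Xi$ and subadditivity give \eqref{almost}. By \eqref{cond}, we have $\Theta\le2C_1c_0$. For small $c_0$, Lemma~\ref{lem:ell} thus shows that $B_0$ is Lipschitz, with $T^2\|D_xB_0\|_{L^\infty(Q')}\le1$.

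Comparison with $B^*$ gives $\frac12\|B_0\|_\V^2\le\frac12\|B^*\|_\V^2-\gamma\N(B^*-B_0)$. Combining this with \eqref{Flip}, we find
\[
J(f_{B_0},B_0)\le J(f^*,B^*)-C_1M\,\N(B^*-B_0).
\]
Optimality forces $B^*=B_0$. Now (a) follows from Lemmas~\ref{lem:ell} and~\ref{lem:ws}.

The field $B^*$ minimizes $\widetilde J$ among all Lipschitz fields. So the right-hand side of \eqref{grad} vanishes for all Lipschitz $H$, and by density for all $H\in\V$. Since $B^*\in W^{2,p}(Q)$, this is (b).

In the situation of (c), all minimizers of \eqref{P} lie in $\Bad$ by (a), and at least one exists. The two problems therefore have the same optimal value and the same minimizers.
\end{proof}

\begin{remark}
If $\theta$ and $\varphi$ are bounded, every finite $p$ is allowed. Condition \eqref{cond} then holds as soon as $\alpha\ge C_\varepsilon(\|\theta\|_\infty+\|\varphi\|_\infty)T^{3-\varepsilon}$, for any small $\varepsilon>0$. For comparison, a constant field of strength $1/T$ turns the velocities through an angle of order one, at a cost of order $\alpha/T$. For small $T$, the theorem thus includes weights for which such strong fields are cheap. It does not assert uniqueness of the minimizer.
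\end{remark}

\section{Sharpness of the condition on the weight}\label{sec:sharp}

In this section we take
\[
d=(1,2),\quad\mu_x^\pm=1,\quad\mu_v^\pm=\pm1,\quad R_x=R_v=4,\quad R_x'=R_v'=3,\quad T_0=1.
\]
The constants $\kappa_t,\kappa_x>0$ are arbitrary.

\begin{theorem}\label{thm:sharp}
There are constants $N_0$ and $C_p$, $2<p<\infty$, such that the following holds for every $T\in(0,1]$ and every $\alpha>0$. There exist $\mathring f\in C_c^\infty$, $\theta\in\bigcap_{p<\infty}L^p$ and $\varphi=0$, satisfying Assumption~\ref{ass} with
\[
M\,T^{3-1/p}\le C_p\,\alpha\qquad\text{for every }p\in(2,\infty),
\]
and a feasible pair $(f_*,B_*)$ with $\partial_xB_*\notin L^\infty(Q)$, such that $J(f_*,B_*)=\inf_{W^{1,\infty}}\widetilde J$ and
\begin{equation}\label{growth}
\widetilde J(B)\ge J(f_*,B_*)+\frac\alpha4\|B-B_*\|_\V^2\qquad\text{for all }B\in W^{1,\infty}(Q).
\end{equation}
In particular, no optimal field of \eqref{P} is Lipschitz continuous. For every choice of boxes, the optimal value of \eqref{Pbox} is strictly larger than that of \eqref{P}.
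\end{theorem}

The field $B_*$ is a sum of pieces $b_k$ that act one after another. The piece $b_k$ folds a group of particles into very thin stripes. These particles then cross the support of $b_{k+1}$. If the field there is altered, the stripes move, and the cost density penalizes this displacement by more than the alteration saves.

\subsection{Reduction to a linear equation}

We choose $\mathring f^-(x,v_1,v_2)=\mathring f^+(x,v_1,-v_2)$ and $\theta^-=0$. For every Lipschitz $B$, the Vlasov equations without electric field preserve this symmetry, and the symmetry implies $\rho_f=0$. By uniqueness, $E_{f_B}=0$. In the coordinates $v=s(\sin y,\cos y)$, with $y\in\TT=\R/2\pi\mathbb Z$, the function $f_B^+$ therefore solves
\begin{equation}\label{lin}
\partial_tu+s\sin y\,\partial_xu+B\,\partial_yu=0.
\end{equation}
The speed $s$ is a parameter, and the flow in $(x,y)$ preserves area.

Substitute $(t,x)=T(\hat t,\hat x)$, $B=T^{-1}\hat B$ and $\theta^+=\alpha T^{-4}\hat\theta$. Equation \eqref{lin} is unchanged, and
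\begin{equation}\label{scale}
J=\alpha T^{-2}\Big(\int\hat\theta f^++\tfrac12\tn{\hat B}^2\Big),\qquad M\le\alpha T^{-3+1/p}\|\hat\theta\|_{L^p}.
\end{equation}
From now on we work in the new variables and omit the hats. The norm $\tn\cdot$ belongs to the scalar product
\[
\langle b,H\rangle=\int_0^1\!\!\int_{-4/T}^{4/T}T^2bH+\kappa_t\,\partial_tb\,\partial_tH+\kappa_x\,\partial_xb\,\partial_xH\dd x\dd t.
\]
In these variables $\mathring f^+$ will be smooth, independent of $T$ and $\alpha$, and supported in $\{|x|\le1,\ 1\le s\le2\}$. Then (A1) and (A2) hold with a fixed $N_0$.

\subsection{The magnetic field and the initial data}

We fix smooth functions with the following properties.
\begin{itemize}
\item $\mathsf c$ takes values in $[0,1]$, is supported in $(-\frac12,\frac12)$, and equals $1$ on $[-\frac14,\frac14]$.
\item $P\ge0$ is supported in $(0,1)$ and has integral $1$.
\item $\Pi$ is $8$-periodic, vanishes on $[-1,1]$, and satisfies $\Pi(X)=X-4$ on $[2,6]$.
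\item $U$ and $W$ are $1$-periodic with values in $[0,1]$. We have $U=1$ where $W'>0$, $U=0$ where $W'<0$, and $\int_0^1UW'=1$.
\end{itemize}
In the rest of the paper, $C$ depends only on fixed profiles and on $\kappa_t,\kappa_x$.

The levels of the construction are indexed by $k\ge20$. Starting from a large number $K_{20}$, we set
\[
K_{k+1}=K_k^{k^2},\qquad r_k=K_k^{-k},\qquad\varrho_k=r_k/K_k^2,\qquad\nu_k=r_k/K_k.
\]
For $k>20$ let $m_k=k^4$ and $n_k=\nu_k^{-2}$. Let $m_{20}=0$ and $n_{20}=K_{20}^{20^4}$. In all cases,
\begin{equation}\label{nk}
n_k\ge\nu_k^{-2},\qquad n_kK_k^{m_k}\ge K_k^{k^4}.
\end{equation}
Since $\ln K_k\ge400^{k-20}\ln K_{20}$, any given constant $C$ satisfies
\begin{equation}\label{big}
C^{m_k+1}\le K_k\quad\text{for all }k\ge20
\end{equation}
once $K_{20}$ is large. We write $o(1)$ for quantities that tend to zero as $K_{20}\to\infty$, uniformly in $k$ and in all other variables.

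Put $t_{20}=0$, $t_{k+1}=t_k+(m_k+1)/K_k$ and $I_k=[t_k,t_{k+1}]$. Then $t_k$ increases to a limit $t_\infty\le\frac12$. The variables of level $k$ are
\[
\tau=K_k(t-t_k),\qquad X=x/\varrho_k,\qquad Y=y/\nu_k\quad(-\pi<y\le\pi).
\]
We define
\begin{equation}\label{bk}
b_k=\varrho_kK_k^5\sum_{j=1}^{m_k}P\big(K_k^2(\tau-j)\big)\,\Pi(X)\,\mathsf c(X/K_k^2),\qquad B_*=\sum_{k>20}b_k.
\end{equation}
Thus $b_k$ consists of $m_k$ short pulses, and $b_{20}=0$. Its support lies in $I_k\times\{\varrho_k\le|x|\le r_k/2\}$, at distance at least $r_k$ from both ends of $I_k$. Direct differentiation gives
\begin{equation}\label{bnorm}
\|b_k\|_\infty\le K_k^6r_k,\qquad\|b_k\|_{C^1}\le K_k^6,\qquad\|b_k\|_{C^3}\le CK_k^9r_k^{-2}\le r_k^{-3}.
\end{equation}
Hence the series converges in $H^1$. On the other hand, $\|\partial_xb_k\|_\infty\ge K_k^5$ for $k>20$, so $\partial_xB_*$ is unbounded.

For $t<t_\infty$ the field $B_*$ is smooth. We write $\D=\partial_t+s\sin y\,\partial_x+B_*\partial_y$. For speeds $s$ in the interval $\Sigma_k=(1+2^{-k},1+2^{1-k})$, let $u_k$ solve
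\[
\D u_k=0\quad\text{for }0\le t<t_\infty,\qquad u_k(t_k)=U(-n_kX)\,\mathsf c(X/K_k^2)\,\mathsf c(Y/K_k^2).
\]
Let $k>20$. The free trajectories through $\supp u_k(t_k)$ stay in $|x|\le r_kK_k\le\varrho_{k-1}$ for $0\le t\le t_k$, and $B_*$ vanishes there. Consequently,
\[
u_k(0,x,y)=u_k(t_k,x+t_ks\sin y,y).
\]
The derivatives of order $j$ of this function in $(x,y,s)$ are bounded by $C_jK_k^{4kj}$. We put $a_k(s)=P(2^k(s-1)-1)$, which is supported in $\Sigma_k$ and has integral $2^{-k}$, and set
\begin{equation}\label{f0}
\mathring f^+=\sum_{k\ge20}K_{k+1}^{-1}a_k(s)\,u_k(0).
\end{equation}
Since $K_{k+1}=K_k^{k^2}$, this series converges with all derivatives.

\subsection{A test function adapted to the stripes}

The next lemma expresses how thin the stripes are. It provides a very small function whose $y$-derivative has a pairing of size one with $u_k$.

\begin{lemma}\label{lem:mix}
Let $K_{20}$ be large, $k\ge20$, $s\in\Sigma_k$ and $\mathcal R=I_{k+1}\times[-r_{k+1},r_{k+1}]$. There are smooth functions $\Psi,g_1,g_2$ on $\mathcal R\times\TT$, depending smoothly on $s$, such that $\partial_y\Psi=g_1+g_2$ and the following holds.
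\begin{enumerate}
\item[(a)] $\int_\TT u_k\,\partial_y\Psi\dd y=1$ on $\mathcal R$, and $|\Psi|+|\D\Psi|\le r_{k+1}^{15}$.
\item[(b)] $|g_1|\le K_{k+1}$ and $|g_2|\le1/(4\pi)$.
\item[(c)] $u_k=1$ where $g_1>0$, and $u_k=0$ where $g_1<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $k$ and replace the index $k+1$ by $+$. We write $A\lesssim A'$ for $A\le C^{m+1}A'$. By \eqref{big}, such a factor is at most $K$. Put $S=nK^m$.

\emph{Step 1: the characteristics.} Consider the backward characteristic of $\D$ from a point $(t,x,y)\in\mathcal R\times\TT$ with $Y\in[1,15]$. Let $(X_j,Y_j)$ be its position at $\tau=j$, for $0\le j\le m+1$. As functions of $(t,x,y)$, these positions are annihilated by $\D$.

We first examine the time interval $[t_+,t]$. Its length in $\tau$ is $o(1)$. By \eqref{bnorm}, $Y$ changes by at most $K_+^6r_+/\nu=o(1)$. Hence $\dot x\ge\nu/4$, and the characteristic spends a time of at most $8r_+/\nu$ in $|x|\le r_+$. It follows that
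\[
\int|\partial_xb_+|\dd t\le8K_+^6r_+/\nu=o(1)
\]
along it. We conclude that
\begin{equation}\label{last}
X_{m+1}=o(1),\qquad Y_{m+1}=Y+o(1),\qquad\frac{\partial(X_{m+1},Y_{m+1})}{\partial(X,Y)}=\mathrm{Id}+o(1).
\end{equation}

For $0\le\tau\le m+1$, each pulse changes $Y$ by $O(K)$. So $|Y|\le C(m+1)K$ and $|X|\le C(m+1)^2K$. Both are less than $K^2/4$, and all cutoffs $\mathsf c$ equal $1$ near the characteristic. Also $y=\nu Y=o(1)$. The equations of motion are
\[
\frac{\mathrm dX}{\mathrm d\tau}=s\,\frac{\sin(\nu Y)}\nu,\qquad
\frac{\mathrm dY}{\mathrm d\tau}=\mathsf p(\tau)\Pi(X),\qquad\mathsf p(\tau)=K^3\sum_{j=1}^mP\big(K^2(\tau-j)\big).
\]
During a pulse, $X$ changes by $O(m/K)$. Therefore $Y_{j+1}-Y_j=K\Pi(X_j)+O(m)$ for $1\le j\le m$, and $X_{j+1}-X_j=sY_{j+1}+o(1)$ for $0\le j\le m$. This gives
\begin{equation}\label{rec}
X_m=-sY+o(1),\qquad X_{j-1}=sK\Pi(X_j)+2X_j-X_{j+1}+O(m)\quad(1\le j\le m).
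\end{equation}

During a pulse, the linearized flow changes the norm $|\delta X|+|\delta Y|/K$ by a bounded factor, by Gronwall's lemma. Between pulses it changes the Euclidean norm by a bounded factor. Hence the linearized flow between any two times on our characteristic has norm $\lesssim K^m$.

Choose a smooth $8$-periodic function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[3,5]$ and is supported in $[\frac52,\frac{11}2]+8\mathbb Z$. Choose a smooth $\psi=\psi(Y)$ with values in $[0,1]$ that equals $1$ on $[2,14]$ and is supported in $[1,15]$. Put
\[
\phi=-nX_0,\qquad\chi=\prod_{j=1}^m\chi_0(X_j).
\]
On $\mathcal R\times\supp\psi$ we then have
\begin{equation}\label{upper}
u_k=U(\phi),\qquad|\nabla_{X,Y}\phi|\lesssim S,\qquad|\nabla_{X,Y}(\psi\chi)|\lesssim S/n.
\end{equation}
The bound on $\nabla\phi$ also holds at all earlier times $\tau\ge0$ on these characteristics.

\emph{Step 2: $\partial_y\phi>0$ on $\supp(\psi\chi)$.} Along a characteristic, $\xi_1=-\partial_X\phi$ and $\xi_2=\partial_Y\phi$ satisfy
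\[
\frac{\mathrm d\xi_1}{\mathrm d\tau}=\mathsf p\,\Pi'(X)\,\xi_2,\qquad\frac{\mathrm d\xi_2}{\mathrm d\tau}=s\cos y\;\xi_1,\qquad(\xi_1,\xi_2)|_{\tau=0}=(n,0).
\]
If it ends in $\supp(\psi\chi)$, then $\Pi'(X)=1$ during every pulse. So $\xi_1\ge n$ and $\xi_2\ge0$ up to $\tau=m+1$. There is no pulse in $[m+\frac12,m+1]$, and thus $\xi_2\ge\xi_1/4$ at $\tau=m+1$. By \eqref{last}, $\xi_2$ is still positive at time $t$.

\emph{Step 3: counting the stripes.} We claim that, for every $(t,x)\in\mathcal R$,
\begin{equation}\label{count}
\int_\TT\psi\chi\,(UW')(\phi)\,\partial_y\phi\dd y\gtrsim S.
\end{equation}
The integrand is nonnegative by Step 2. Each full period of $\phi$ on an interval where $\psi\chi=1$ contributes $1$. If $m=0$, the claim follows at once from \eqref{rec}.

Let $m\ge1$. We call the intervals $[3,5]+8i$, $i\in\mathbb Z$, \emph{cells}. We say that a compact interval of values $Y\in[2,14]$ has \emph{depth} $j\in\{1,\dots,m\}$ if each of $X_j,\dots,X_m$ maps it into a cell and $X_j$ maps it onto a cell. By \eqref{rec}, the range of $X_m$ over $[2,14]$ has length greater than $10$, so it contains a cell. The intermediate value theorem provides an interval of depth $m$.

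On an interval of depth $j$, both $X_j$ and $X_{j+1}$ oscillate by at most $2$, while $\Pi(X_j)$ covers $[-1,1]$. By \eqref{rec}, the range of $X_{j-1}$ has length at least $K$, and so it contains at least $K/9$ cells. If $j\ge2$, the interval therefore contains at least $K/9$ disjoint intervals of depth $j-1$. In the end we obtain at least $(K/9)^{m-1}$ disjoint intervals of depth $1$. On each of them $\psi\chi=1$, and the range of $\phi$ has length at least $nK$. This proves \eqref{count}.

\emph{Step 4: definition of $\Psi$.} Put $w=\chi W(\phi)$, so that $\D w=0$, and define
\[
\Gamma(t,x)=\int_\TT u_k\,\partial_y(\psi w)\dd y,\qquad\Psi=\frac{\psi w}\Gamma,\qquad
g_1=\frac{\psi\chi W'(\phi)\partial_y\phi}\Gamma,\qquad g_2=\frac{W(\phi)\partial_y(\psi\chi)}\Gamma.
\]
By \eqref{upper}, $\Gamma$ differs from the integral in \eqref{count} by a term $\lesssim S/n$. As $n\ge\nu^{-2}$, we get $\Gamma\gtrsim S$. Thus $|g_1|\lesssim1/\nu$ and $|g_2|\lesssim1/(n\nu)\le\nu$, which implies (b). Property (c) follows from Step 2 and the choice of $U$ and $W$. The identity in (a) holds by definition.

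It remains to differentiate $\Gamma$. For $\partial\in\{\partial_t,\partial_x\}$, integration by parts gives
\[
\partial\Gamma=\int_\TT\psi\,(\partial u_k\,\partial_yw-\partial_yu_k\,\partial w)+w\,\partial_y\psi\,\partial u_k\dd y.
\]
The last term contributes $\lesssim S/\varrho$, by \eqref{upper}, $\D u_k=0$ and $|b_+|\le\nu$.

Write $\{u,w\}=\partial_xu\,\partial_yw-\partial_yu\,\partial_xw$. The expression in parentheses equals $\{u_k,w\}$ for $\partial=\partial_x$, and $-s\sin y\,\{u_k,w\}$ for $\partial=\partial_t$. Moreover,
\[
|\{u_k,w\}|=|U'(\phi)W(\phi)\{\phi,\chi\}|\le C\sum_{j=1}^m|\{\phi,X_j\}|.
\]
The flow preserves area, so $\{\phi,X_j\}$ is constant along characteristics. At $\tau=j$ it equals $-\partial_y\phi/\varrho$, which has modulus $\lesssim S/(\nu\varrho)$. Since $\supp\psi$ has length at most $14\nu$ in $y$, we obtain $|\nabla_{t,x}\Gamma|\lesssim S/\varrho$.

Finally, $|\D(\psi w)|=|b_+w\,\partial_y\psi|\le C$. Hence $|\Psi|+|\D\Psi|\lesssim1/(\varrho S)$. By \eqref{nk} and $k\ge20$,
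\[
|\Psi|+|\D\Psi|\le K^{k+3-k^4}\le K^{-15k^2(k+1)}=r_+^{15}.\qedhere
\]
\end{proof}

\subsection{The cost density}

\begin{lemma}\label{lem:cal}
Let $K_{20}$ be large, $k\ge20$ and $s\in\Sigma_k$. There is a bounded function $\vartheta_k(t,x,y)$, measurable also in $s$ and supported in $I_{k+1}\times[-3,3]\times\TT$, such that
\begin{equation}\label{thetak}
\|\vartheta_k\|_{L^p}\le CK_{k+1}^{25}\,r_{k+1}^{1/p}\qquad(1\le p<\infty),
\end{equation}
and such that the following holds. If $B$ is Lipschitz and $u$ solves \eqref{lin} with $u(0)=u_k(0)$, then
\begin{equation}\label{cal}
\int\vartheta_k\,(u-u_k)\dd y\dd x\dd t+\langle b_{k+1},B-B_*\rangle\ge-K_{k+1}^{-6}\,\tn{B-B_*}^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $b=b_{k+1}$, $r=r_{k+1}$, $I=I_{k+1}$ and $\Lambda=K_{k+1}^6\le1/r$. Put
\[
\sigma=T^2b-\kappa_t\partial_t^2b-\kappa_x\partial_x^2b,\qquad
\vartheta_k=\D(\sigma\Psi)-\Lambda^4g_1\mathbf 1_{\mathcal R}-2r\,u_k\mathbf 1_I.
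\]
By \eqref{bnorm}, $\|\sigma\|_{C^1}\le Cr^{-3}$. Estimate \eqref{thetak} follows from Lemma~\ref{lem:mix} and $|\mathcal R|\le r$.

Let $h=u-u_k$ and $H=B-B_*$. Both are Lipschitz for $t\in I$. We write $\|h\|$ for the norm in $L^2(I\times\R\times\TT)$, and define on $\mathcal R$
\[
\omega_1=-\int_\TT hg_1\dd y,\qquad\omega_2=\int_\TT hg_2\dd y.
\]
Since $0\le u\le1$, Lemma~\ref{lem:mix} gives $\omega_1\ge0$, $|\omega_2|\le\frac12$ and $\|\omega_2\|_{L^2}\le\|h\|$. Set
\[
\E^2=\Lambda^4\int_{\mathcal R}\omega_1+r\|h\|^2+\Lambda^{-1}\tn H^2.
\]
Then $\|h\|+\|\nabla_{t,x}H\|_{L^2}\le Cr^{-1/2}\E$. The functions $u(t)$ and $u_k(t)$ have the same $L^2$-norm, so $-2\int\mathbf 1_Iu_kh=\|h\|^2$. Therefore \eqref{cal} is equivalent to
\begin{equation}\label{goal}
\langle b,H\rangle+\int h\,\D(\sigma\Psi)\ge-\E^2.
\end{equation}

We have $\D h=-H\partial_yu$. Multiply this by $\xi\Psi$, where $\xi(t,x)$ is Lipschitz and supported in the interior of $\mathcal R$. Integration by parts and Lemma~\ref{lem:mix}(a) give
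\begin{equation}\label{test}
\int_{\mathcal R}\xi H\,(1-\omega_1+\omega_2)=-\int h\,\D(\xi\Psi),\qquad
\Big|\int h\,\D(\xi\Psi)\Big|\le Cr^{15}\|h\|\,\|\xi\|_{H^1}.
\end{equation}
Let $G=\max\{-r^5,\min\{r^5,H\}\}$, with the convention $G/H=1$ where $H=0$. As functions of $H$, the quantities $G^2/H$ and $G/H$ are Lipschitz with constants $1$ and $r^{-5}$, respectively.

\emph{Step 1: $H$ is small on most of $\supp b$.} Choose a cutoff $0\le\zeta\le1$ supported in the interior of $\mathcal R$, with $\zeta=1$ on $\supp b$ and $|\nabla\zeta|\le C/r$. Taking $\xi=\zeta^2G^2/H$ in \eqref{test}, we obtain
\[
\tfrac12\|\zeta G\|_{L^2}^2\le r^{10}\int_{\mathcal R}\omega_1+Cr^{15}\|h\|\big(r^{-1}\|\zeta G\|_{L^2}+\|\nabla H\|_{L^2}\big).
\]
Young's inequality gives $\|\zeta G\|_{L^2}^2\le C(r^{10}\Lambda^{-4}+r^{27}+r^{14})\E^2$. Let $Z=\supp b\cap\{|H|>r^5\}$. Since $r\le1/\Lambda$, we conclude
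\begin{equation}\label{small}
\|\zeta G\|_{L^2}\le Cr^5\Lambda^{-2}\E,\qquad|Z|^{1/2}\le C\Lambda^{-2}\E.
\end{equation}

\emph{Step 2: the large values of $H$.} On $\supp b\setminus Z$, the function $H-G$ and its gradient vanish almost everywhere. By \eqref{bnorm} and \eqref{small},
\begin{equation}\label{large}
|\langle b,H-G\rangle|\le C\Lambda|Z|^{1/2}\tn H\le C\Lambda^{-1/2}\E^2.
\end{equation}

\emph{Step 3: the small values of $H$.} We have $\langle b,G\rangle=\int\sigma G$. The choice $\xi=\sigma G/H$ in \eqref{test} yields
\[
\langle b,G\rangle+\int h\,\D(\sigma\Psi)=\int_{\mathcal R}\sigma G\,(\omega_1-\omega_2)+\int h\,\D\big((\sigma-\xi)\Psi\big).
\]
By \eqref{small}, the first term on the right has modulus at most
\[
Cr^{-3}\Big(r^5\int_{\mathcal R}\omega_1+\|\zeta G\|_{L^2}\|h\|\Big)\le Cr\,\E^2.
\]
The function $\sigma-\xi$ vanishes outside $Z$. Hence
\[
\|\sigma-\xi\|_{H^1}\le Cr^{-3}\big(|Z|^{1/2}+r^{-5}\|\nabla H\|_{L^2}\big)\le Cr^{-17/2}\E,
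\]
and by \eqref{test} the second term has modulus at most $Cr^6\E^2$.

Together with \eqref{large}, this bounds the modulus of the left-hand side of \eqref{goal} by $C\Lambda^{-1/2}\E^2$. For large $K_{20}$, inequality \eqref{goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $K_{20}$ so large that both lemmas hold and $\sum_kK_{k+1}^{-6}\le\frac14$. This choice is independent of $T$ and $\alpha$. In the rescaled variables, define
\[
\theta=\sum_{k\ge20}\frac{2^kK_{k+1}}s\,\mathbf 1_{\Sigma_k}(s)\,\vartheta_k.
\]
By \eqref{thetak}, for every finite $p$,
\[
\|\theta\|_{L^p}\le C\sum_{k\ge20}2^kK_{k+1}^{26-(k+1)/p}=:C_p<\infty.
\]
In view of \eqref{scale}, this is the asserted bound on $M$.

The smooth fields $B^{(j)}=\sum_{k\le j}b_k$ converge strongly to $B_*$ in $H^1$. By Lemma~\ref{lem:closed}, a subsequence of their states converges to some $f_*$ such that $(f_*,B_*)$ is feasible. Along this subsequence,
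\begin{equation}\label{approx}
\widetilde J(B^{(j)})\to J(f_*,B_*).
\end{equation}
Since $B^{(j)}=B_*$ up to time $t_{j+1}$, we have $f_*^+=\sum_kK_{k+1}^{-1}a_ku_k$ for $t<t_\infty$.

Now let $B$ be Lipschitz and $H=B-B_*$. For $s\in\Sigma_k$, we have $f_B^+=K_{k+1}^{-1}a_k(s)u$ with $u$ as in Lemma~\ref{lem:cal}. Integrate \eqref{cal} against the probability measure $2^ka_k(s)\dd s$ and sum over $k$. As $\mathrm dv=s\dd s\dd y$, the result is
\[
\int\theta\,(f_B^+-f_*^+)+\langle B_*,H\rangle\ge-\tfrac14\tn H^2.
\]
We add $\frac12\tn H^2$ to both sides and return to the original variables by \eqref{scale}. This gives \eqref{growth}. Combined with \eqref{approx}, it identifies $J(f_*,B_*)$ as the infimum over Lipschitz fields.

Since $B_*$ is not Lipschitz, \eqref{growth} shows that every Lipschitz field has a strictly larger cost than the feasible pair $(f_*,B_*)$. This applies in particular to the minimizers of \eqref{Pbox}, and proves the last two assertions.
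\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ADN} S. Agmon, A. Douglis, and L. Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I}, Comm. Pure Appl. Math., 12 (1959).
\bibitem{ACM} G. Alberti, G. Crippa, and A. L. Mazzucato, \emph{Loss of regularity for the continuity equation with non-Lipschitz velocity field}, Ann. PDE, 5 (2019).
\bibitem{ADFP} G. Albi, G. Dimarco, F. Ferrarese, and L. Pareschi, \emph{Full-horizon magnetic control of the Vlasov--Poisson system for plasma confinement}, arXiv:2610.26110.
\bibitem{BKSW} J. Bartsch, P. Knopf, S. Scheurer, and J. Weber, \emph{Controlling a Vlasov--Poisson plasma by a Particle-In-Cell method based on a Monte Carlo framework}, SIAM J. Control Optim., 62 (2024); arXiv:2304.02083.
\bibitem{BGIJ} I. Ben Porat, A. Gagnebin, M. Iacobelli, and J. Junn\'e, \emph{Propagation of velocity moments for the magnetized Vlasov--Poisson system with space-time dependent magnetic fields}, arXiv:2510.22753.
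\bibitem{BR1} B. Bonnet and F. Rossi, \emph{Intrinsic Lipschitz regularity of mean-field optimal controls}, SIAM J. Control Optim., 59 (2021); arXiv:1908.04183.
\bibitem{BR2} B. Bonnet and F. Rossi, \emph{Variance optimization and control regularity for mean-field dynamics}, arXiv:2105.01158.
\bibitem{Ch} B. V. Chirikov, \emph{A universal instability of many-dimensional oscillator systems}, Phys. Rep., 52 (1979).
\bibitem{DL} R. J. DiPerna and P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math., 98 (1989).
\bibitem{Ek} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl., 47 (1974).
\bibitem{Kn} P. Knopf, \emph{Optimal control of a Vlasov--Poisson plasma by an external magnetic field}, Calc. Var. Partial Differential Equations, 57 (2018).
\bibitem{KW} P. Knopf and J. Weber, \emph{Optimal control of a Vlasov--Poisson plasma by fixed magnetic field coils}, Appl. Math. Optim., 81 (2020).
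\bibitem{LP} P.-L. Lions and B. Perthame, \emph{Propagation of moments and regularity for the 3-dimensional Vlasov--Poisson system}, Invent. Math., 105 (1991).
\bibitem{Pf} K. Pfaffelmoser, \emph{Global classical solutions of the Vlasov--Poisson system in three dimensions for general initial data}, J. Differential Equations, 95 (1992).
\bibitem{Rein} G. Rein, \emph{Collisionless kinetic equations from astrophysics: the Vlasov--Poisson system}, in Handbook of Differential Equations: Evolutionary Equations, Vol. 3, Elsevier, 2007.
\bibitem{Wu} J. Wu, \emph{Moment propagation for the Vlasov--Poisson system with gyroscopic forces, velocity diffusion, and specular reflection}, arXiv:2610.21745.
\end{thebibliography}

\end{document}
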